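# Which Distributions Admit Closed-Form Multi-task Quantile Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the transnormal model, however the variables are split into predictors and responses, all conditional quantiles of a response are functions of one scalar index of the predictors. We ask which other distributions have this property, allowing any continuous index and arbitrary link functions. We consider smooth densities with a connected dependence graph and pairwise interactions of constant sign. Unless some pair of variables acts on all the others through a common index, there are exactly two solutions: the transnormal model and the Sarmanov, or generalized Farlie–Gumbel–Morgenstern, model. Splits with at most two responses already force this conclusion, and a single marginal or conditional independence excludes the second solution. For real-analytic densities, a version of the result holds without the sign condition. We also determine all conditional independence graphs on which a closed form alone implies the transnormal model. A band graph on $p$ variables with bandwidth $k$ is such a graph if and only if $2\le k\le p-3$.

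**Key Words:** Characterization; Copula model; Graphical model; Quantile regression; Sarmanov distribution; Single-index model.

## 1 Introduction

Consider a random vector $x=(x_1,\dots,x_p)'$ that is split into predictors $z$ and responses $y$. Multi-task quantile regression seeks the conditional quantile $Q_\tau(y_j|z)$ for every response $y_j$ and every level $\tau\in(0,1)$. Fan, Xue & Zou (2016) solved this problem under the transnormal model (Lin & Jeon 2003, Liu et al. 2009), in which $h(x)=(h_1(x_1),\dots,h_p(x_p))'\sim N_p(0,\Sigma)$ for increasing functions $h_j$. Their solution is
$$Q_\tau(y_j|z)=h_j^{-1}\big(\beta_j'h(z)+\sigma_j\Phi^{-1}(\tau)\big),\tag{1}$$
where $\beta_j$ and $\sigma_j$ are the regression coefficients and the residual standard deviation on the normal scale. Each response needs only one number computed from the predictors, and that number gives all of its quantiles and prediction intervals. The same model provides this for every choice of responses.

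Is normality a convenient route to such a formula, or is it forced by it? To answer this question we keep only the weakest feature of (1). We require that $Q_\tau(y_j|z)=H_{j,\tau}(s_j(z))$ for some continuous index $s_j$ and some links $H_{j,\tau}$. The index need not be linear or additive, and nothing is assumed about the links.

The closest earlier work concerns conditionally specified distributions. One line of research places the law of each variable given all the others in a prescribed family and derives the joint density; see Besag (1974) and the survey of Arnold et al. (2001). Yang et al. (2015) and Suggala et al. (2017) make this construction semiparametric or nonparametric while retaining an exponential family form. A second line leaves the error law free and prescribes a location structure. For two variables, Narumi (1923) and Zhang & Hyvärinen (2009) list the laws that have this structure in both directions. In a related direction, Stöber et al. (2013) study which Archimedean and elliptical copulas have conditional copulas that do not vary with the conditioning values. All of these results start from an assumed form of the conditional or joint distribution. Even normal conditionals do not imply joint normality (Gelman & Meng 1991).

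We assume no such form, and show that rigidity comes from having a second response. Apart from a reduced-rank degeneracy, closed forms for one and two responses leave only the transnormal model and the model of Sarmanov (1966) and Lee (1996). Under our sign condition, a single marginal or conditional independence excludes the latter. Such independences are the exact versions of the two structures, sparse covariance and banded precision, that Fan et al. (2016) use for estimation.

Section 2 defines closed forms and describes the two models. Section 3 states the characterizations. Section 4 gives examples showing that they are sharp. The appendices contain the proofs.

## 2 Multi-task quantile regression: model and closed forms

Throughout, $p\ge3$ and $x$ has a positive density $f$ on a product $I=I_1\times\dots\times I_p$ of open intervals. We assume that $L=\log f$ is infinitely differentiable and that all marginal densities, defined by integrating $f$, are finite everywhere. Conditional distributions are then defined at every point.

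Subscripts on $L$, and later on polynomials $P$, denote partial derivatives. The conditional independence graph $G$ joins $j\neq k$, written $j\sim k$, when $L_{jk}\not\equiv0$. We assume that $G$ is connected. Otherwise its components are independent and can be treated separately.

### 2.1 The closed-form solution

**Definition 1.** A split of $x$ into $(z,y)$ has a *closed form* if, for each response $y_j$, there are a continuous real function $s_j$ and functions $H_{j,\tau}$ such that
$$Q_\tau(y_j|z)=H_{j,\tau}(s_j(z))\quad\text{for all } z \text{ and all }\tau\in(0,1).$$
We say that $f$ satisfies CF($q$) if every split with at most $q$ responses has a closed form.

Equivalently, the law of $y_j$ given $z$ depends only on $s_j(z)$. This is the distributional index model of Henzi et al. (2023) without its monotonicity requirement. Continuity of the index matters, since a Borel function can encode all of $z$.

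We use two conditions. Call a pair $\{j,k\}$ *collapsible* if the $2\times(p-2)$ matrix with columns $(L_{jl},L_{kl})'$, $l\notin\{j,k\}$, has rank at most one everywhere.

**(C1)** If $j\sim k$, then $L_{jk}$ has no zero in $I$.

**(C2)** No pair is collapsible.

**Remark 1.** Under (C1) and CF(1), a pair is collapsible exactly when the joint law of the other $p-2$ variables depends on $(x_j,x_k)$ through one continuous index; see Appendix A. Thus (C2) says that no two predictors can be replaced by one for all remaining tasks at once.

### 2.2 Two models with closed forms

A transnormal density is $\phi_\Sigma(h(x))\prod_jh_j'(x_j)$, where $\phi_\Sigma$ is the $N_p(0,\Sigma)$ density. It has a closed form for every split by (1). With $\Theta=\Sigma^{-1}$, we have $L_{jk}=-\Theta_{jk}h_j'h_k'$, so (C1) holds. Condition (C2) says that every $2\times(p-2)$ off-diagonal block of $\Theta$ has rank two. This is true for almost every $\Sigma$ when $p\ge4$.

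A *Sarmanov density* has the form
$$f(x)=\prod_{j=1}^pf_j(x_j)\Big\{1+\sum_{|S|\ge2}\theta_S\prod_{j\in S}\varphi_j(x_j)\Big\},\qquad\int f_j\varphi_j=0,\tag{2}$$
where $f_j$ is the marginal density of $x_j$ and $\varphi_j$ is continuous. If $F_j$ is the distribution function of $x_j$, the choice $\varphi_j=2F_j-1$ gives the Farlie–Gumbel–Morgenstern family. Integrating out a variable deletes the terms of the sum that contain it. Every conditional density of $x_j$ is therefore $f_j(x_j)\{1+s(z)\varphi_j(x_j)\}$ for a continuous $s$, and again every split has a closed form.

## 3 Theoretical properties

### 3.1 A general theory

Our main result is that there is no third model.

**Theorem 1.** *Under (C1) and (C2), the following are equivalent:*

*(a) $f$ satisfies CF(2);*

*(b) every split has a closed form;*

*(c) $x$ is transnormal, or $G$ is complete and $f$ is a Sarmanov density with strictly monotone $\varphi_1,\dots,\varphi_p$.*

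For analytic densities the sign condition can be dropped, provided that we allow non-monotone transformations.

**Theorem 2.** *Suppose that $f$ is real-analytic and satisfies (C2) and CF(2). Then one of the following holds:*

*(i) there are analytic functions $T_j$ such that $T(x)=(T_1(x_1),\dots,T_p(x_p))'$ is nondegenerate normal, and $\log f$ is a quadratic form in $T(x)$ plus a sum of univariate functions;*

*(ii) $G$ is complete and $f$ is a Sarmanov density.*

The proofs have three steps. A preparatory step uses single responses to express the dependence through a polynomial. It resembles the classical argument for sufficient statistics (Koopman 1936), and it leaves one arbitrary base measure for each variable. The main step uses a second response to show that, outside the Sarmanov case, each base measure has a one-parameter symmetry. Part of its outcome is the normal–gamma alternative familiar from Ferguson (1962). In the last step, non-normal symmetries force the monomials of the polynomial to form a tree, as compatible splits do in Buneman (1971). The bottom of that tree contains a collapsible pair.

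### 3.2 Sparse correlation and other criteria

Little extra information is needed to choose between the two models.

**Corollary 1.** *Assume (C1), (C2) and CF(2). Each of the following implies that $x$ is transnormal:*

*(i) two of the variables are independent;*

*(ii) two of the variables are conditionally independent given the rest;*

*(iii) two of the variables have Spearman correlation exceeding $3/4$ in absolute value;*

*(iv) for one $j$, we have $Q_\tau(x_j|x_{-j})=g^{-1}(s(x_{-j})+c_\tau)$ for all $\tau$, with $g$ strictly increasing and $s$ continuous.*

### 3.3 Banded and other graphical structures

We now drop (C2) and ask when the graph alone is enough. Call a connected graph $G$ *rigid* if every density with graph $G$ that satisfies (C1) and has a closed form for every split is transnormal.

Take a path with at least two vertices, and join its last vertex to every member of a nonempty set $\mathcal W$ of new vertices. The result is a *broom* if $\mathcal W$ contains no edge, and a *lollipop* if $\mathcal W$ is complete. The original path is the *handle*. Paths with at least three vertices are brooms.

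**Theorem 3.** *A connected graph is rigid if and only if it contains an induced path or cycle on four vertices and is neither a broom nor a lollipop.*

**Corollary 2.** *Let $G$ join $i$ and $j$ when $1\le|i-j|\le k$. Then $G$ is rigid if and only if $2\le k\le p-3$.*

In the simulations of Fan et al. (2016), Models 2 and 3 have bandwidths two and four. Among densities satisfying (C1), no non-Gaussian copula on either graph has a closed form for every split. Their Model 1 has bandwidth one, and Example 3 below gives other solutions for it.

## 4 Examples

A polynomial is *multi-affine* if it has degree at most one in each variable. Our examples have densities $e^{P(t)}\prod_j\psi_j(t_j)$ with $P$ multi-affine and $G$ connected.

If such a density is transnormal, then $P_{jk}=-\Theta_{jk}h_j'(t_j)h_k'(t_k)$. Since $P_{jk}$ is free of $t_j$, each $h_j$ is affine, so $t$ itself must be normal. Such a density is never Sarmanov, because its sections in $t_j$ span an infinite-dimensional space. Hence none of the following examples belongs to either model.

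**Example 1 (one response is not enough).** Let
$$f(t)\propto(2+\sin t_1)\,\phi_\Sigma(t).\tag{3}$$
The mixed derivatives $L_{jk}$ are those of $\log\phi_\Sigma$, and each variable depends on the others through a linear index. So for generic $\Sigma$ with $p\ge4$, conditions (C1), (C2) and CF(1) hold. Thus CF(2) cannot be weakened to CF(1) in Theorem 1.

**Example 2 (rooted trees).** Attach independent standard exponential variables $X_v$ to the vertices of a rooted tree. Put $t_v=X_v/X_{\mathrm{parent}(v)}$, with $t_v=X_v$ at the root. The density of $t$ on $(0,\infty)^p$ is a monomial times $e^P$, where
$$P(t)=-\sum_v\ \prod_{u=v\text{ or an ancestor of }v}t_u .$$
Condition (C1) holds, and two vertices are adjacent in $G$ exactly when one is an ancestor of the other.

To find the marginal density of $t_S$, cut the tree just above each $v\notin S$, and let $C_v$ be the piece whose top vertex is $v$. Use $(X_v)_{v\notin S}$ as variables of integration. Each integral is a gamma integral, and the result is a monomial times
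$$e^{-R_0}\prod_{v\notin S}R_v^{-|C_v|}.$$
Here $R_v=\sum_{u\in C_v}X_u/X_v$, and $R_0$ is the sum of $X_u$ over the remaining piece, if there is one. These are multi-affine polynomials in disjoint subsets of $t_S$. Each $t_j$ therefore occurs in just one of them, say $A+Bt_j$. Then $B$ (for $R_0$) or $B/A$ (for $R_v$) is an index for $t_j$. So every split has a closed form.

**Example 3 (brooms and lollipops).** Let $G$ be a broom or a lollipop whose handle starts at vertex 1. Use (3), where $\Theta$ has unit diagonal and the same small nonzero entry on every edge of $G$.

Suppose that $S$ meets the handle, and let $v$ be its first vertex there. By the Markov property, the density of $t_S$ is a normal density times a function of $t_v$, so each of its variables has a linear index. Suppose instead that $S\subseteq\mathcal W$. Integrating out the handle gives a density $\Psi(\sum_{j\in\mathcal W}t_j)\prod_j\psi_j(t_j)$. Further integration preserves this form, so the sum of the predictors is an index. Hence every split has a closed form.

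Examples 2 and 3 show that (C2) cannot be removed from Theorem 1. We have not classified all the solutions that violate (C2) on non-rigid graphs.

## Appendix A: One response

**Lemma 1.** *Let $\Gamma$ be a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^N$. If $\Gamma$ is constant on the level sets of a continuous real function $s$, then its derivative has rank at most one everywhere.*

*Proof.* Otherwise $\Gamma$ is injective on a small two-dimensional disc, and hence so is $s$. But a continuous real function cannot be injective on a circle. $\square$

Under CF(1), apply Lemma 1 to $x_{-j}\mapsto(L_j,L_{jj})$ with $x_j$ fixed. This gives
$$L_{jjk}L_{jl}=L_{jjl}L_{jk}\qquad\text{for distinct }j,k,l.\tag{4}$$

*Proof of Remark 1.* Let $z=(x_j,x_k)$ and let $y$ denote the other variables. If there is a common index, Lemma 1 applied to $z\mapsto\nabla_yL$ shows that the pair is collapsible.

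Conversely, suppose the pair is collapsible. We may assume that $j$ has a neighbour $m\ne k$. With $r=L_{mk}/L_{mj}$, we have $L_{lk}=rL_{lj}$ for all $l\notin\{j,k\}$. If $l\sim j$, then $\partial_lr=0$ by (4). If not, then $L_{lj}=L_{lk}=0$, and again $\partial_lr=0$. So $r$ depends only on $z$.

Fix $y^0$ and put $s(z)=L_m(z,y^0)$. Every $\nabla_zL_l$ is parallel to $\nabla s$. The function $s$ is strictly monotone in $x_j$ and monotone in $x_k$, so its level sets are connected curves. Hence $\nabla_yL$ depends on $z$ only through $s(z)$. $\square$

**Lemma 2.** *Assume CF(1), and either (C1) or analyticity. Suppose that $G$ is not complete or that some pair is not collapsible. Then*
$$f(x)=\omega\big(P(T(x))\big)\prod_j\psi_j(x_j),\tag{5}$$
*where $P$ is multi-affine, $T(x)=(T_j(x_j))_j$, and one of two cases holds:*

- *the exponential case: $\omega(u)=e^u$;*
- *the power case: $\omega(u)=u^\gamma$ with $\gamma\ne0$, $P(T(x))>0$, and $G$ is complete.*

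*Under (C1), $T_j$ is smooth with $T_j'>0$. If $f$ is analytic, $T_j$ is analytic and nonconstant.*

*Proof.* First assume (C1). By (4), the function $\mu_j=\partial_j\log|L_{jk}|$ does not depend on the neighbour $k$, and $L_{jjk}=\mu_jL_{jk}$ for all $k\neq j$. Differentiating gives $L_{jk}\partial_l\mu_j=L_{jl}\partial_k\mu_j$ for $k,l\ne j$. So $\partial_k\mu_j=\kappa^{(j)}L_{jk}$ for a smooth function $\kappa^{(j)}$. On an edge, $\partial_k\mu_j=\partial_j\partial_k\log|L_{jk}|=\partial_j\mu_k$. Since $G$ is connected, all the $\kappa^{(j)}$ equal one function $\kappa$:
$$\partial_k\mu_j=\kappa L_{jk},\qquad k\ne j.\tag{6}$$

We claim that $\kappa$ is constant. If $G$ is not complete, some $j$ has non-adjacent neighbours $k,l$. Then $L_{jk}$, and hence $\mu_j$, is free of $x_l$. So $\kappa\equiv0$ by (6).

Suppose that $G$ is complete and $\kappa$ is not constant. Differentiating (6) gives $L_{jk}\partial_l\kappa=L_{jl}\partial_k\kappa$ for distinct $j,k,l$. Let $\mathcal Z$ be the set of points at which $L_{jk}=\eta c_jc_k$ for all $j\ne k$ and some numbers $\eta,c_1,\dots,c_p$. Taking $c_j=\partial_j\kappa$ shows that $\mathcal Z$ contains the nonempty open set where $\nabla\kappa\ne0$.

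Along a line parallel to the $n$-th axis, (4) gives $L_{nj}=\alpha(x_n)c_j$ with constants $c_j\neq0$. A point of the line lies in $\mathcal Z$ exactly when the numbers $u_{jk}=L_{jk}/(c_jc_k)$, for distinct $j,k\ne n$, are all equal. By (6), every $u_{jk}$ solves the same equation $u''=\mu_nu'+\kappa\alpha^2$ along the line. So if $\mathcal Z$ contains a segment of the line, it contains all of the line within $I$. Enlarging a box one coordinate at a time gives $\mathcal Z=I$. Every pair is then collapsible, a contradiction.

With $\kappa$ constant, (6) gives $\mu_j=\kappa L_j+m_j(x_j)$. Therefore
$$L_{jj}-\tfrac\kappa2L_j^2-m_jL_j=n_j(x_j),$$
because the left side has zero derivative in every $x_k$ with $k\ne j$. Fix $x^0\in I$.

If $\kappa=0$, any two solutions of this equation in $x_j$ differ by an affine function of $T_j=\int\exp(\int m_j)$. Put $\tilde V=L-\sum_jL(x_j,x^0_{-j})$.

If $\kappa\ne0$, put $\gamma=-2/\kappa$ and $V=f^{1/\gamma}$. Then $\partial_j^2V-m_j\partial_jV+\frac\kappa2n_jV=0$. This equation has the positive solution $r_j(x_j)=V(x_j,x^0_{-j})$, and every solution is $r_j$ times an affine function of $T_j=\int r_j^{-2}\exp(\int m_j)$. Put $\tilde V=V/\prod_jr_j$.

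In both cases $\tilde V$ is affine in each $T_j$ separately. So $\tilde V=P(T)$ with $P$ multi-affine, which proves (5).

Now let $f$ be analytic. Choose a box in which (C1) holds. By analyticity, the graph and the collapsible pairs are the same on this box as on $I$. The argument above used only (4), so $\tilde V=P(T)$ on the box. The function $\tilde V$ is analytic on all of $I$, and each $T_j$ is an affine function of a nonconstant section of $\tilde V$. Hence $T_j$ extends analytically to $I_j$, and the identity extends to $I$. $\square$

## Appendix B: Technical proofs

### Two responses

We work with representation (5) and assume CF(2). Let $U_j$ be the interior of the range of $T_j$, and let $\nu_j$ be the image of $\psi_j(x_j)dx_j$ under $T_j$. The vector $t=T(x)$ has law $\omega(P(t))\prod_j\nu_j(dt_j)$ on $U=\prod_jU_j$. Each $\nu_j$ charges every open subinterval of $U_j$, and integrals over any subset of the coordinates are finite.

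For a pair $j,k$, let $w$ denote the other coordinates of $t$, and write
$$P=a(w)+b(w)t_j+c(w)t_k+d(w)t_jt_k.\tag{7}$$
Adjacency means $d\not\equiv0$ in the exponential case, and $ad-bc\not\equiv0$ in the power case. We call $w$ *generic* if it has a preimage at which no $T_l'$ vanishes and it avoids the zeros of the finitely many nonzero polynomials under discussion. Generic points form a dense open set.

Put $\lambda(t_j;w)=\log\int\omega(P)\,\nu_k(dt_k)$. Differences $\lambda(t_j;w)-\lambda(\tilde t_j;w)$ are determined by the law of $x_j$ given all variables other than $x_j$ and $x_k$. We check below that $\lambda$ is smooth near generic $w$. Writing $\delta$ for a directional derivative, CF(2) and Lemma 1 then give:

**(R)** At generic $w$, the linear map $\delta w\mapsto\delta\lambda(\cdot\,;w)$, with values taken modulo constant functions, has rank at most one.

In the exponential case, call a vertex $k$ *normal* if $\nu_k$ is a multiple of a nondegenerate normal law. Call it *gamma* if, after an affine change of $t_k$, we have $\nu_k(du)\propto u^{\alpha-1}e^{\beta u}du$ on $(0,\infty)$ with $\alpha>0$. For gamma vertices we always make this change and absorb $e^{\beta u}$ into $P$. Finiteness of the integrals then gives $P_k<0$ on $U$.

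**Lemma 3.** *In the exponential case, let $j\sim k$ be a pair that is not collapsible. Then $j$ and $k$ are both normal or both gamma. If they are gamma, then $b\equiv0$, or $c\equiv0$, or $d=\rho bc$ for a constant $\rho\ne0$.*

*Proof.* A nonconstant multi-affine polynomial has no local extremum, so $P_k(U)$ is an open interval. On it, $K(u)=\log\int e^{uv}\nu_k(dv)$ is finite and analytic, with $K''>0$. We have $\lambda=a+bt_j+K(c+dt_j)$.

Let $\mathcal T\subseteq\mathbb R^3$ be the image of the derivative of $w\mapsto(b,c,d)$ at a generic point. Since $P_j$ and $P_k$ depend on $w$ only through $(b,c,d)$, and the pair is not collapsible, $\dim\mathcal T\ge2$. Let $\mathcal N$ be the space of vectors $(\delta b,\delta c,\delta d)$ for which
$$t_j\,\delta b+K'(c+dt_j)(\delta c+t_j\,\delta d)\quad\text{is constant in }t_j.\tag{8}$$
By (R), $\dim(\mathcal T\cap\mathcal N)\ge\dim\mathcal T-1\ge1$.

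A nonzero vector in $\mathcal N$ has $(\delta c,\delta d)\ne0$. So (8) shows that $K'$ is a ratio of affine functions on an interval. Either $K'$ is affine, or $K'(u)=u_1+\alpha/(u_0-u)$ with $\alpha>0$. By uniqueness of Laplace transforms, $k$ is normal or gamma, respectively. The same holds for $j$. If $k$ is gamma, then $c+dt_j<0$ on $U$, so $U_j\ne\mathbb R$ and $j$ is gamma as well. The converse follows by symmetry.

In the gamma case $K'(u)=-\alpha/u$, and (8) gives $\mathcal N=\mathbb R(0,c,d)$. Hence $\dim\mathcal T=2$ and $(0,c,d)\in\mathcal T$. By symmetry, $(b,0,d)\in\mathcal T$. If $bc\not\equiv0$, these two vectors span $\mathcal T$ at generic points, and $d/(bc)$ has zero derivative along both. This rational function of $w$ is therefore constant. $\square$

In the power case, regard $P$ as a multilinear form in the $p$ vectors $(1,t_l)'$. A *change of basis* applies an invertible complex linear substitution to each of these arguments and then returns to multi-affine notation. For each pair, it preserves the property $ad-bc\not\equiv0$ and the dimension of the linear span of the four polynomials $a,b,c,d$.

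**Lemma 4.** *In the power case, assume (C2) and $\gamma\ne1$. After one change of basis, every pair has the following properties:*

*(i) $ad-bc\not\equiv0$, and $a,b,c,d$ span a space of dimension at least three;*

*(ii) one of $a,b,c,d$ is identically zero, or $ad=\rho bc$ for a constant $\rho\notin\{0,1\}$.*

*Proof.* Translate so that $0\in U$. Let $M(w)=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, which is invertible at generic $w$ because $G$ is complete. Let $\mathcal T$ be the span of $M(w)$ and its first partial derivatives. The functions $P_j/P$ and $P_k/P$ depend on $w$ only through $M$ up to scale. So (C2) gives $\dim\mathcal T\ge3$ at generic $w$, and (i) follows.

Write $P=A+Bt_k$, so that $(A,B)'=M(1,t_j)'$ and $A>0$. Then $\lambda=\log F(A,B)$, where
$$F(A,B)=\int(A+Bu)^\gamma\nu_k(du).$$
Let $J$ be the interior of the range of $B/A$ over $U$, and fix $s_0\in J$. With $v=u/(1+s_0u)$, we have $A+Bu=(1+s_0u)\{A+(B-s_0A)v\}$. This is positive for $B/A$ on both sides of $s_0$, so $v$ is bounded on $U_k$. After a linear change of $(A,B)$, we therefore have
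$$F(A,B)\propto E(A+BZ)^\gamma\quad\text{near }(1,0),\tag{9}$$
where $Z$ is a bounded nondegenerate random variable. A further linear change shifts $Z$ by any chosen constant. Since $s_0$ was arbitrary, $F$ is analytic on the cone $\{A>0,\ B/A\in J\}$.

Let $\mathfrak g_k$ be the space of real $2\times2$ matrices $\xi$ for which $\nabla\log F(v)\cdot\xi v$ is constant on this cone. It does not depend on $j$ or $w$, and it contains the identity by homogeneity. As $t_j$ varies, $M(1,t_j)'$ covers an open set of directions. By analyticity, a perturbation $\delta M$ changes $\lambda$ by a constant exactly when $\delta M\in\mathfrak g_kM$. So (R) gives
$$\dim(\mathcal T\cap\mathfrak g_kM)\ge\dim\mathcal T-1\ge2.\tag{10}$$

We next determine $\mathfrak g_k$, which linear changes of $(A,B)$ only conjugate. Use (9) with $EZ=0$, and put
$$\chi(s)=E(1+sZ)^\gamma=1+\chi_2s^2+\chi_3s^3+\cdots.$$
Here $\chi_2=\binom\gamma2EZ^2\ne0$, because $\gamma\notin\{0,1\}$. After subtracting a multiple of the identity, any $\xi\in\mathfrak g_k$ satisfies
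$$(\xi_{11}+\xi_{12}s)(\gamma\chi-s\chi')+(\xi_{21}+\xi_{22}s)\chi'=0.$$
The coefficients of $1$, $s$ and $s^2$ give
$$\xi_{11}=0,\qquad\gamma\xi_{12}+2\chi_2\xi_{21}=0,\qquad3\chi_3\xi_{21}+2\chi_2\xi_{22}=0.$$
So $\xi_{21}$ determines $\xi$. Together with (10), this shows that $\mathfrak g_k$ is spanned by the identity and one matrix $\xi$ with $\xi_{21}=1$. It also shows that $\dim\mathcal T=3$ and $\mathfrak g_kM\subseteq\mathcal T$.

The eigenvalues of $\xi$ are distinct. Otherwise $\mathfrak g_k$ contains a nilpotent matrix $\begin{pmatrix}e&-e^2\\1&-e\end{pmatrix}$. In the coordinates $(A-eB,B)$, this says that $\tilde\chi(s)=E\{1+s(Z+e)\}^\gamma$ satisfies $\tilde\chi'=\beta\tilde\chi$ for a constant $\beta$. Hence
$$\gamma(\gamma-1)\cdots(\gamma-n+1)\,E(Z+e)^n=\beta^n,\qquad n\ge1.$$
The case $n=2$ gives $\beta\ne0$, so no factor on the left vanishes. It follows that $\{E(Z+e)^{2n}\}^{1/(2n)}\to0$, which makes $Z$ degenerate, a contradiction.

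Thus, for every $k$, we can choose a complex basis in which the complexification of $\mathfrak g_k$ consists of all diagonal matrices. Apply the preceding argument to both members of a pair. In the new bases, the complexification of $\mathcal T$ contains the infinitesimal rescalings of the rows and of the columns of $M$. If no entry of $M$ vanishes identically, these rescalings span a three-dimensional space at generic points, hence the whole complexification. They leave $ad/(bc)$ unchanged. So $ad=\rho bc$ on an open set of $w$, and therefore as a polynomial identity. Finally, $\rho\neq0$ because $ad\not\equiv0$, and $\rho\ne1$ by (i). $\square$

**Lemma 5.** *Under (C2), neither of the following can occur: the exponential case with all vertices gamma, or the power case with $\gamma\ne1$.*

*Proof.* In the power case, use the basis of Lemma 4. In both cases, no pair admits a decomposition
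$$P=a(w)+\pi(w)R(t_j,t_k).\tag{11}$$
In the exponential case (11) would make the pair collapsible. In the power case it would contradict Lemma 4(i).

*Step 1: for every pair, one of the coefficients in (7) vanishes identically.* In the exponential case we show that it is one of $b,c,d$.

Suppose, in the exponential case, that none of $b,c,d$ vanishes. Then $d=\rho bc$ by Lemma 3. Since (11) is excluded, we may assume that $b$ depends on some $t_l$. Then $c$ is free of $t_l$, because $d$ is multi-affine. Write $a=a_0+a_1t_l$ and $b=b_0+b_1t_l$. For the pair $l,k$, the coefficients of $t_l$, $t_k$ and $t_lt_k$ are
$$a_1+b_1t_j,\qquad c(1+\rho b_0t_j),\qquad\rho cb_1t_j.$$
None of them vanishes, so Lemma 3 gives $\rho b_1t_j=\tilde\rho(a_1+b_1t_j)(1+\rho b_0t_j)$ with $\tilde\rho\neq0$. Comparing coefficients gives $a_1=b_0=0$. Then $P=a_0+ct_k+b_1(1+\rho ct_k)t_jt_l$, which has the form (11) for the pair $j,l$.

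Suppose, in the power case, that none of $a,b,c,d$ vanishes, so that $ad=\rho bc$. Choose any third variable $t_l$. Regard $a,b,c,d$ as linear forms in $(1,t_l)$ over the field of rational functions of the remaining variables. By unique factorization, $a$ is proportional to $b$ or to $c$. Exchanging $j$ and $k$ if necessary, we have $c=ea$ and $d=\rho eb$, with $e\ne0$ free of $t_l$. Thus
$$P=(a_0+a_1t_l)(1+et_k)+(b_0+b_1t_l)\,t_j(1+\rho et_k).$$
For the pair $l,k$, the four coefficients are $a_i+b_it_j$ and $e(a_i+\rho b_it_j)$, $i=0,1$. If one of them vanished, then $a_i=b_i=0$ and the determinant would vanish. So Lemma 4 gives
$$(a_0+b_0t_j)(a_1+\rho b_1t_j)=\tilde\rho\,(a_1+b_1t_j)(a_0+\rho b_0t_j),\qquad\tilde\rho\ne1.$$
The constant and quadratic terms give $a_0a_1=b_0b_1=0$. Two of the four coefficients for the pair $j,l$ then vanish, contrary to Lemma 4(i).

*Step 2: some pair satisfies (11).* In the power case, exchange the two basis vectors in suitable coordinates so that $P$ has a nonzero constant term. Then $a\not\equiv0$ for every pair. So in both cases, one of $b,c,d$ vanishes for every pair.

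Let $E_j$ be the set of monomials of $P$ that contain $t_j$. These sets are nonempty, and any two are nested or disjoint. They are distinct, because $E_j=E_k$ gives (11). Inclusion therefore arranges the variables in a rooted forest, with larger sets as ancestors. The variables in a monomial form a chain that is closed under taking ancestors. So each nonconstant monomial is the product of one vertex and all its ancestors.

Choose a vertex $k$ of maximal depth. Suppose that it has a sibling $j$, where roots count as siblings. Then the monomials containing $t_j$ or $t_k$ are $\pi t_j$ and $\pi t_k$, where $\pi$ is the product of their common ancestors. Otherwise $k$ is the only child of a vertex $j$, and such monomials are among $\pi t_j$ and $\pi t_jt_k$, where $\pi$ is the product of the ancestors of $j$. Either way (11) holds, a contradiction. $\square$

A *leaf* of $G$ is a vertex of degree one.

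**Lemma 6.** *In the exponential case, if every vertex other than the leaves is normal, then $\deg P\le2$. If every vertex is normal, then $t$ is nondegenerate normal.*

*Proof.* Suppose that $r=\deg P\ge3$. The variables in a monomial are pairwise adjacent, so the terms of degree $r$ contain no leaf. Their sum is positive somewhere: keep the variables of one monomial, choose their signs, and set the others to zero. With the leaves fixed, $P$ then grows like the $r$-th power of the norm on an open cone. The integral against the normal base measures diverges, a contradiction. If all vertices are normal, $t$ has an integrable density on $\mathbb R^p$ whose logarithm is quadratic. $\square$

### Proof of Theorems 1 and 2

In Theorem 1, (c) implies (b) by Section 2.2, and (b) implies (a). For the remaining implication and for Theorem 2, apply Lemma 2.

In the exponential case, Lemma 3 and connectedness show that the vertices are all normal or all gamma. Lemma 5 excludes the second possibility. By Lemma 6, $P$ is quadratic and $T(x)$ is normal. Under (C1) each $T_j$ is increasing, so $x$ is transnormal after standardizing the $T_j$.

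In the power case, $G$ is complete and Lemma 5 gives $\gamma=1$. So $f$ lies in the tensor product of the spaces $\mathcal V_j=\mathrm{span}(\psi_j,\psi_jT_j)$. Since $j$ has a neighbour, two sections of $f$ in $x_j$ are linearly independent. They are integrable and span $\mathcal V_j$. Integrating $f$ over the other variables shows that $f_j\in\mathcal V_j$.

Complete $f_j$ to a basis $(f_j,f_j\varphi_j)$ with $\int f_j\varphi_j=0$. Expanding $f$ in these bases and matching the univariate marginals gives (2). Each $\varphi_j$ is a nonconstant ratio of affine functions of $T_j$ with positive denominator, so it is strictly monotone under (C1). $\square$

### Proof of Corollary 1

Suppose that $x$ is not transnormal. By Theorem 1, $G$ is complete and (2) holds. This excludes (ii).

Each $\varphi_l$ has a zero. At a point where all of them vanish, $L_{jk}=\theta_{\{j,k\}}\varphi_j'\varphi_k'$. So (C1) gives $\theta_{\{j,k\}}\ne0$. The density of $(x_j,x_k)$ is $f_jf_k(1+\theta_{\{j,k\}}\varphi_j\varphi_k)$, which excludes (i).

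For (iii) we recall the bound of Shubina & Lee (2004). Let $-\alpha_j$ and $\beta_j$ be the infimum and supremum of $\varphi_j$. Positivity of the bivariate density makes them finite and gives $|\theta_{\{j,k\}}|\le(\alpha_j\beta_j\alpha_k\beta_k)^{-1/2}$. Comparison with the mean-zero step function taking the values $-\alpha_j$ and $\beta_j$ gives
$$|E(F_j\varphi_j)|\le\frac{\alpha_j\beta_j}{2(\alpha_j+\beta_j)}\le\frac{\sqrt{\alpha_j\beta_j}}4 .$$
The Spearman correlation is $12\,\theta_{\{j,k\}}E(F_j\varphi_j)E(F_k\varphi_k)$, so its absolute value is at most $3/4$.

Under (iv), the conditional laws of $g(x_j)$ include infinitely many translates of one law. Distinct translates are linearly independent, as their Fourier transforms show. Under (2), however, these laws lie in a two-dimensional space. $\square$

### Proof of Theorem 3

A finite connected graph with no induced path or cycle on four vertices is the ancestor graph of a rooted tree (Wolk 1965). Such graphs are not rigid by Example 2. Brooms and lollipops are not rigid by Example 3.

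Conversely, suppose that $G$ contains an induced path or cycle on four vertices. Let $f$ have graph $G$, satisfy (C1), and have a closed form for every split. Since $G$ is not complete, Lemma 2 puts us in the exponential case. Let $N[j]$ consist of $j$ and its neighbours.

*Step 1: every vertex other than the leaves is normal.* Call an edge $jk$ *good* if neither end is a leaf and $N[j]\ne N[k]$. A good edge is not collapsible. Indeed, if $m\in N[j]\setminus N[k]$ and $l\ne j$ is a neighbour of $k$, then
$$L_{jm}L_{kl}-L_{jl}L_{km}=L_{jm}L_{kl}\ne0.$$

Let $jk$ be the middle edge of the induced path, or an edge of the induced cycle. It is good, and neither of $N[j],N[k]$ contains the other. Suppose its ends were gamma. If $b\equiv0$ or $d=\rho bc$, every coordinate of $w$ that occurs in $P_j=b+dt_k$ occurs in $d$, so $N[j]\subseteq N[k]$. If $c\equiv0$, the reverse inclusion holds. By Lemma 3, therefore, $j$ and $k$ are normal.

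Let $\mathcal A$ be the set of vertices joined to $j$ by paths of good edges. All of them are normal by Lemma 3. Take $u\in\mathcal A$, a good edge $uu'$, and a neighbour $v$ of $u$ that is not a leaf. If $N[v]\ne N[u]$, then $uv$ is good. Otherwise $u'v$ is good. So $v\in\mathcal A$. The vertices that are not leaves induce a connected graph, so they all belong to $\mathcal A$.

*Step 2: leaves.* By Lemma 6, $P$ is quadratic, and $x$ is transnormal unless some leaf $v_1$ is not normal. Suppose there is such a leaf. If $G$ is a path, it is a broom. Otherwise, follow the path $v_1,v_2,\dots$ to the first vertex $k$ of degree at least three.

Integrating out $v_1$ leaves a quadratic polynomial and multiplies $\nu_{v_2}$ by a Laplace transform of $\nu_{v_1}$. The logarithm of this transform is not quadratic. Since $\nu_{v_2}$ was normal, the new base measure is not normal and has support $\mathbb R$. Repeat this until all vertices before $k$ have been removed. The resulting density satisfies (C1) and CF(2). In its graph $G'$, the vertex $k$ has degree at least two and is neither normal nor gamma.

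By Lemma 3, $\{j,k\}$ is collapsible in $G'$ for every neighbour $j$ of $k$. Since $k$ has another neighbour, there is a constant $c_j$ with
$$P_{jl}=c_jP_{kl}\quad\text{for all }l\in G'\setminus\{j,k\}.$$
Thus $N[j]\subseteq N[k]$ in $G'$. By connectedness, $k$ is adjacent to every vertex of $\mathcal W=G'\setminus\{k\}$. The symmetry $P_{jl}=P_{lj}$ shows that $c_j/P_{kj}$ is one constant for all $j\in\mathcal W$. If this constant is zero, $G$ is a broom. Otherwise $G$ is a lollipop. $\square$

### Proof of Corollary 2

For $k=1$, the graph is a path. For $k\ge p-2$, at most one edge is missing, so there is no induced path or cycle on four vertices. For $2\le k\le p-3$, there is no leaf, and the vertices $1,2,k+2,k+3$ induce a path. The claim follows from Theorem 3. $\square$
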